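\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\I{\mathcal{I}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Exact Bilinear Controllability of Finite Reparable Systems with One Repair Facility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an arbitrary irreducible reparable system with finitely many states, constant failure rates and one elapsed-repair-time variable. Repair times are bounded, and their densities are bounded and stay away from zero on some interval. The controls are the nonnegative repair rates. One rate may be shared by many states, so that a single control acts on many coupled transport equations. We prove that any steady state can be steered exactly to any other in sufficiently large time, with no rank or genericity condition. We also determine all initial distributions that arbitrarily small changes of a repair law can steer to its steady state, and we give a necessary and sufficient condition for every distribution to have this property. The condition holds for the usual $k$-out-of-$n$ and standby systems with identical units and one repairman. It can hold even when the linearized system has infinitely many uncontrollable modes.
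\end{abstract}

\section{Introduction}

The operator of a reparable system cannot choose when failures occur, but can influence how quickly they are repaired. When repair times are not exponentially distributed, the elapsed repair time is added to the state as a supplementary variable \cite{Cox}. This leads to transport equations coupled to ordinary differential equations through integral terms. Parallel, standby and multi-state systems are all modeled in this way \cite{Chung,Gaver,Gupur}. Their well-posedness and convergence to a steady state have been studied model by model (e.g., \cite{Gupur,XYZ}), and optimal maintenance problems have been treated for the two-state device \cite{BHM,HLXZ}.

Adu and Hu \cite{AH1} asked whether a time-dependent repair rate can bring the system exactly to a desired steady state, and hence to a desired availability, in finite time. They studied a two-state device in \cite{AH1} and a three-state device in \cite{AH2}, using a feedback adapted from \cite{EKKB}, and suggested that a broad family of systems should be accessible. Both papers state controllability in every positive time. For nonnegative repair rates this cannot hold for all initial data: if no repair is in progress initially, then no elapsed repair time exceeds $t$ at time $t$. We therefore impose nonnegativity from the start and work in large time.

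The general problem has a difficulty that is absent from \cite{AH1,AH2}, where each transport equation has its own control. In a system with several units and one repairman, further units fail while a repair is under way, and the same repair rate appears in all the equations. Moreover, the rate multiplies the solution, so it acts only in directions in which the solution already points. As a result, the linearization at a steady state may have infinitely many uncontrollable modes (Section \ref{sec:example}).

We treat all irreducible finite models with one supplementary variable, for the repair laws specified below. We show that steady states can always be joined exactly, and we characterize the initial distributions that small controls can steer to a steady state. To our knowledge, no exact controllability result was available for reparable systems with shared repair rates. Apart from \cite{AH1,AH2}, the closest result is that of Hegoburu, Magal and Tucsnak \cite{HMT}, who steer a scalar age-structured equation to equilibria by an additive control while preserving positivity.

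Our proof follows the idea of Coron's return method \cite{Coron}, with a reference trajectory that leaves the equilibrium only for a bounded time, as in \cite{CGR}. The main task is to construct such a trajectory for an arbitrary system. We do this by combining a parametrization of the kind used for flat delay systems \cite{FM} with a lemma on locally dependent operators that goes back to Amitsur \cite{Amitsur,BS}. The necessity proof adapts Henry's theorem on small solutions \cite{Henry}.

The system has $m\ge0$ \emph{idle} states, in which no repair is running, and $n\ge1$ \emph{repair} states. Let $N=m+n$ and $0<L<\infty$. The model reads
\begin{align}
&\dot y(t)=A_0y(t)+A_1q(t)+Bc(t), \label{m1}\\
&\partial_tp(x,t)+\partial_xp(x,t)=\big(Q-\mu(x,t)\big)p(x,t),\quad 0<x<L, \label{m2}
\end{align}
with boundary condition
\begin{equation}
p(0,t)=b(t):=\Gamma_0y(t)+\Gamma_1q(t)+Dc(t) \label{m3}
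\end{equation}
and initial datum $P^0=(y^0,p^0)$, where $q=\int_0^Lp\,dx$ and $c=\int_0^L\mu p\,dx$. Here
\begin{enumerate}
\item $y(t)\in\R^m$ lists the probabilities of the idle states, and $p(x,t)\in\R^n$ the densities of the repair states with elapsed repair time $x$;
\item the repair states are partitioned into $M$ \emph{types}, with coordinate projections $\Pi_1,\dots,\Pi_M$, and $\mu=\sum_k\mu_k(x,t)\Pi_k$ has one scalar rate for each type;
\item $Q$ describes transitions during which the repair continues, $A_1,\Gamma_1$ those that interrupt it, and $A_0,\Gamma_0$ those out of idle states;
\item $B$ and $D$ give the law of the next state when a repair is completed.
\end{enumerate}
Set
\[
G=\begin{pmatrix}A_0&A_1\\ \Gamma_0&Q+\Gamma_1\end{pmatrix},\quad
H=\begin{pmatrix}B\\ D-I\end{pmatrix},\quad
\Gamma=\begin{pmatrix}\Gamma_0&\Gamma_1\end{pmatrix},\quad
J=\begin{pmatrix}0&I\end{pmatrix}:\R^N\to\R^n .
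\]
We assume throughout:
\begin{enumerate}
\item[(A1)] $A_1,B,\Gamma_0,\Gamma_1,D$ and the off-diagonal parts of $A_0,Q$ are entrywise nonnegative, and $Q$ commutes with each $\Pi_k$;
\item[(A2)] the columns of $G$ and $H$ sum to zero;
\item[(A3)] the Markov generator $G+HJ$, obtained by setting all repair rates equal to one, is irreducible. Its stationary probability vector is denoted by $\pi$.
\end{enumerate}

A \emph{repair law} is a time-independent rate $\mu^*=\sum_k\mu_k^*(x)\Pi_k\ge0$ such that, for each $k$,
\begin{enumerate}
\item[(R1)] $\int_0^l\mu_k^*\,dx<\infty$ for $l<L$, and $\int_0^L\mu_k^*\,dx=\infty$;
\item[(R2)] with $S_k(x)=\exp(-\int_0^x\mu_k^*)$, the density $f_k=\mu_k^*S_k$ is bounded, and is bounded away from zero on some open interval $\omega_k$ with closure in $(0,L)$.
\end{enumerate}
The windows $\omega_k$ may be as short as we like. A rate is \emph{admissible} if $\mu=\mu^*+u\ge0$ for some repair law $\mu^*$ and some bounded measurable $u=\sum_ku_k(x,t)\Pi_k$.

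\subsection{Well-posedness and Stability of the Model}

We work in $X=\R^m\times L^1(0,L;\R^n)$, using $\ell^1$ norms on vectors. To $P=(y,p)\in X$ we associate $z=(y,q)\in\R^N$ and the mass $\one^Tz$. A \emph{distribution} is a nonnegative $P$ of mass one. Given a repair law, let
\[
S=\sum_kS_k\Pi_k,\quad f=\sum_kf_k\Pi_k,\quad \Sigma(x)=S(x)e^{Qx},\quad K(x)=f(x)e^{Qx},
\]
extended by zero outside $[0,L)$. Constants $C$ depend only on the system, the repair law and the windows.

Label a characteristic by the time $s>-L$ at which the repair began, and put $s^+=\max(s,0)$. For $s^+\le t<s+L$, the solution of \eqref{m2} with inflow $b\in L^1_{\rm loc}$ is
\begin{equation}
p(t-s,t)=\mathcal S(s,t)e^{Q(t-s^+)}\beta(s),\qquad
\mathcal S(s,t)=\exp\Big(-\int_{s^+}^t\mu(r-s,r)\,dr\Big), \label{char}
\end{equation}
where $\beta(s)=b(s)$ for $s>0$ and $\beta(s)=p^0(-s)$ for $s<0$. Solutions of \eqref{m1}--\eqref{m3} are understood in this sense. They are continuous with values in $X$. For any inflow $b$, write $q[b]$ and $c[b]$ for $\int p\,dx$ and $\int\mu p\,dx$ computed from \eqref{char}. The diagonal entries of $\mathcal S(s,\cdot)$ are absolutely continuous and decrease from $1$ to $0$, so Fubini's theorem gives
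\begin{equation}
\tfrac{d}{dt}q[b]=Qq[b]+b-c[b]. \label{balance}
\end{equation}
Thus every solution of the model satisfies the finite-dimensional \emph{lumped system}
\begin{equation}
\dot z=Gz+Hc,\qquad b=\Gamma z+Dc. \label{lumped}
\end{equation}
We will often use the identities
\begin{equation}
JG=QJ+\Gamma,\qquad JH=D-I. \label{JG}
\end{equation}

\begin{lemma}\label{lem:equiv}
Let $(z,b,c)$ solve \eqref{lumped} with $c\in L^1_{\rm loc}$ and $z(0)=(y^0,\int p^0dx)$. Then $w=Jz-q[b]$ satisfies
\begin{equation}
\dot w=Qw+c[b]-c,\qquad w(0)=0. \label{defect}
\end{equation}
The triple comes from a solution of \eqref{m1}--\eqref{m3} if and only if $c=c[b]$, and also if and only if $Jz=q[b]$.
\end{lemma}

\noindent{\it Proof.} By \eqref{JG}, $J\dot z=QJz+b-c$. Subtracting \eqref{balance} gives \eqref{defect}. Hence each of the two conditions implies the other, and together they turn \eqref{lumped} into \eqref{m1} and \eqref{m3}. \hfill$\Box$

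\begin{prop}\label{prop:wp}
Let $\mu=\mu^*+u$ be admissible.
\begin{enumerate}
\item[(a)] Each $P^0\in X$ has a unique solution $P(t)$. The evolution operators are positive, mass-preserving contractions. For $u=0$ they form a $C_0$-semigroup $T(t)$.
\item[(b)] If $\|u\|_\infty\le1$, then $\|P(2L)-T(2L)P^0\|\le C\|u\|_\infty\|P^0\|$, and $|z(t)|+|b(t)|+|c(t)|\le C\|P^0\|$ for a.e.\ $t\ge L$.
\item[(c)] $T(2L)$ is compact. There is a unique stationary distribution $P^*$, and $p^*(x)=\Sigma(x)b^*$ with $b^*\ne0$. For some $\gamma>0$, all distributions satisfy $\|T(t)P^0-P^*\|\le Ce^{-\gamma t}$.
\end{enumerate}
\end{prop}

\noindent{\it Proof.} (a) For $s>0$ we have
\begin{equation}
|\partial_t\mathcal S(s,t)|\le e^{L\|u\|_\infty}(\|f\|_\infty+\|u\|_\infty). \label{kernel}
\end{equation}
Solve \eqref{m1} by variation of constants and insert the result and \eqref{char} into \eqref{m3}. This gives a linear Volterra equation for $b$ with a nonnegative, locally bounded kernel. Its forcing term depends positively and continuously, in $L^1_{\rm loc}$, on $P^0$. Picard iteration gives existence, uniqueness and positivity. Mass is conserved by (A2) and \eqref{lumped}, and a positive mass-preserving operator on $X$ is a contraction.

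(b) Let $\mathcal S_0$ correspond to $u=0$. Then $\mathcal S=\mathcal S_0\exp(-\int u)$, so $|\mathcal S-\mathcal S_0|$ and $\int|\partial_t(\mathcal S-\mathcal S_0)|\,dt$ are at most $C\|u\|_\infty$, uniformly in $s$. The Volterra operator and the forcing term therefore change by $O(\|u\|_\infty)$ in $L^1(0,2L)$, which gives the first estimate. The Volterra equation started at $t-L$ gives $\|b\|_{L^1(t-L,t)}\le C\|P^0\|$. The second estimate then follows from \eqref{kernel} and \eqref{lumped}.

(c) For $u=0$ and $t\ge L$ we have $b=\Gamma z+D(K*b)$. Convolution with $K$ is compact from $L^1(0,2L)$ to $L^1(L,2L)$, and $P^0\mapsto z$ is bounded into $W^{1,1}(0,2L)$. So $P^0\mapsto b|_{(L,2L)}$ is compact. Since $p(x,2L)=\Sigma(x)b(2L-x)$, so is $T(2L)$.

A bounded, positive, eventually compact semigroup with growth bound zero converges exponentially in norm to a projection onto its fixed space \cite[C-IV, Thm.\,2.1]{Nagel}. It remains to show that this space has dimension one. If $P$ is fixed, then $|P|\le T(t)|P|$ and the masses agree, so $P^+$ and $P^-$ are fixed. Now let $P\ge0$ be fixed and nonzero. Then $p=\Sigma b$ with $b$ constant, and by analyticity each component of $p$ is zero or positive a.e. Hence $c=\Xi Jz$ for a diagonal matrix $\Xi$ with positive diagonal. So $z$ is a null vector of the irreducible generator $G+H\Xi J$, and all components of $P$ are positive a.e. Consequently no fixed vector changes sign, and no nonzero fixed vector has mass zero. \hfill$\Box$

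\subsection{Problem Statement}

Fix a repair law $\mu^*$. Let $P^*$ be its steady state, and $(z^*,b^*,c^*)$ the corresponding constant solution of \eqref{lumped}. For the two-state device, such steady states include every target in \cite{AH1} whose derivative is bounded, and is bounded away from zero on some interval.

We say that a distribution $P^0$ is \emph{steerable to $P^*$ by small controls} if for every $\eps>0$ there are $t_f>0$ and $u$ with
\[
\|u\|_\infty\le\eps,\qquad \mu^*+u\ge0,\qquad P(t_f)=P^*.
\]
If $\mu^*$ is used after $t_f$, the availability then stays exactly at its target value. The problem is to determine which distributions are steerable, and for which systems all of them are.

\section{Bilinear Control Design}

The answer involves two subspaces that are computed from the transition matrices alone. Call a subspace of $\R^n$ \emph{stable} if it is invariant under
\begin{equation}
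\Pi_1,\dots,\Pi_M,\quad Q,\quad D,\quad \Gamma G^iH\quad(0\le i<N). \label{gens}
\end{equation}
By the Cayley--Hamilton theorem it is then invariant under $\Gamma G^iH$ for all $i$. Let $W$ be the smallest stable subspace containing $J\pi$, and put
\[
V=\sum_{i\ge0}G^iHW,\qquad
\M=\{P\in X:\ p(x)\in W\text{ a.e.},\ z\in\pi+V\},\qquad \tau=(n+1)L .
\]
None of these depends on the repair law. Our main result is the following.

\begin{theorem}\label{main}
Assume (A1)--(A3). The affine space $\M$ is invariant under every admissible rate and contains the steady state of every repair law. Given a repair law $\mu^*$, a distribution $P^0$ is steerable to $P^*$ by small controls if and only if
\begin{equation}
T(\tau)P^0\in\M. \label{crit}
\end{equation}
Moreover, there is $t_*$, independent of $P^0$, such that if \eqref{crit} holds and $t_f\ge t_*$, then $P(t_f)=P^*$ for an admissible rate $\mu^*+u$ with
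\[
u_k=0\ \text{ outside }\omega_k\times(0,t_f),\qquad \|u\|_\infty\le Ce^{-\gamma t_f/n}.
\]
\end{theorem}

Every distribution in $\M$ satisfies \eqref{crit}. This gives a result with no further hypothesis on the system.

\begin{corollary}\label{cor:steady}
Under (A1)--(A3), the steady state of any repair law can be steered exactly to the steady state of any other by a nonnegative repair rate, in every sufficiently large time.
\end{corollary}

The next theorem describes the systems that are controllable from all initial data. A hat denotes the Laplace transform.

\begin{theorem}\label{global}
Assume (A1)--(A3) and fix a repair law. Every distribution is steerable to $P^*$ by small controls if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $\dim V=m-1+\dim W$ (this implies $\Gamma_1W\subset W$);
\item[(ii)] for all real $\zeta$, the map induced on $\R^n/W$ by $I-\Gamma_1\hat\Sigma(\zeta)-D\hat K(\zeta)$ has determinant one.
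\end{enumerate}
If $W=\R^n$, these conditions reduce to
\begin{equation}
\rank\,(H,\ GH,\ \dots,\ G^{N-1}H)=N-1. \label{kalman}
\end{equation}
If $W=\R^n$ and \eqref{kalman} fails, then some distribution cannot be steered to $P^*$ by any admissible rate.
\end{theorem}

\begin{corollary}\label{cor:models}
Suppose in addition that the only idle state is the good state and that $D$ has spectral radius less than one, so that completed repairs alone lead back to the good state. Then the new system $P^0=(1,0)$ is steerable to every steady state by small controls. The same holds for every initial distribution in each of the following cases:
\begin{enumerate}
\item[(a)] each type consists of one state;
\item[(b)] the state is the number of failed units, and a completed repair lowers it by one.
\end{enumerate}
\end{corollary}

Case (a) contains the models of \cite{AH1,AH2,Chung}. Case (b) allows a single rate $\mu(x,t)$ for all states, as well as state-dependent and simultaneous failures. It contains the $k$-out-of-$n$ and standby systems with identical units and one repairman, and the $M/G/1$ queue with finite capacity.

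The rest of this section prepares the construction of the control. We first prove the assertions about $\M$. We then show which corrections a given inflow $b$ makes possible. Finally, we build a trajectory from $P^*$ back to $P^*$ whose inflow makes every correction in $W$ possible.

\subsection{The Invariant Subspace}

Let $X_0=\{P\in X: p(x)\in W\text{ a.e.},\ z\in V\}$.

\begin{lemma}\label{lem:inv}
Under any admissible rate, a solution that starts in $\M$, or in $X_0$, stays there and has $b(t),c(t)\in W$ a.e. For every repair law, $\M=P^*+X_0$, and every stable subspace containing $b^*$ contains $W$.
\end{lemma}

\noindent{\it Proof.} For a stable subspace $U$ put $V_U=\sum_iG^iHU$. Then
\begin{equation}
GV_U+HU\subset V_U,\qquad \Gamma V_U+DU\subset U,\qquad JV_U\subset U. \label{incl}
\end{equation}
The last inclusion follows from \eqref{JG} by induction on $i$.

By \eqref{JG}, the triple $(\pi,(I-Q)J\pi,J\pi)$ is a constant solution of \eqref{lumped}, and its last two entries lie in $W$. In particular $\Gamma\pi\in W$. Let $P^0\in\M$, and let $c$ be any $W$-valued input. By \eqref{incl}, the solution of \eqref{lumped} has $z\in\pi+V$ and $b\in W$. By \eqref{char}, $p$ and $c[b]$ are then $W$-valued. The equation $c=c[b]$ of Lemma \ref{lem:equiv} is a Volterra equation for $c$ with locally bounded kernel, and we have shown that its Picard iterates stay $W$-valued. This proves the first assertion for $\M$, and the proof for $X_0$ is the same.

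The closed set $\M$ contains the distribution with $z=\pi$ and $p\equiv J\pi/L$. By Proposition \ref{prop:wp}(c) it therefore contains $P^*$, so $\M=P^*+X_0$.

Let $U$ be stable with $b^*\in U$. Then $Jz^*,c^*\in U$, so $(G+HJ)z^*=H(Jz^*-c^*)\in V_U$. Also $(G+HJ)V_U\subset V_U$. Thus $\pi=\lim_{t\to\infty}e^{t(G+HJ)}z^*$ lies in $z^*+V_U$. Hence $J\pi\in U$ and $W\subset U$. \hfill$\Box$

\subsection{Modulation of the Survival Function}

For $0\le j<n$ put
\[
a_j=2(n-j)\tau,\qquad \I_j=(-a_j,a_j),\qquad t_0=a_0+L .
\]
During the construction we shift the initial time to $-t_0$.

A \emph{modulation} is a bounded measurable function $\sigma(s,t)=\sum_k\sigma_k(s,t)\Pi_k$, uniformly Lipschitz in $t$, such that $\sigma_k(s,t)=0$ unless $s\in\I_0$ and $t-s\in\omega_k$. Let $\|\sigma\|=\|\sigma\|_\infty+\|\partial_t\sigma\|_\infty$. For small $\|\sigma\|$ we define the repair rate by
\begin{equation}
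\mu_k(t-s,t)=\frac{f_k(t-s)-\partial_t\sigma_k(s,t)}{S_k(t-s)+\sigma_k(s,t)}. \label{rate}
\end{equation}
By (R2) this rate is admissible, $u_k=\mu_k-\mu_k^*$ vanishes for $x\notin\omega_k$, and $\|u\|_\infty\le C\|\sigma\|$. It gives $\mathcal S(s,t)=S(t-s)+\sigma(s,t)$ for $s>-t_0$, and it does not affect earlier characteristics. Writing $q^\sigma[b]$ for $q[b]$ under this rate, we obtain
\begin{equation}
q^\sigma[b]=q^0[b]+\langle\sigma,b\rangle,\qquad
\langle\sigma,b\rangle(t)=\int\sigma(s,t)e^{Q(t-s)}b(s)\,ds. \label{affine}
\end{equation}
In view of Lemma \ref{lem:equiv}, a trajectory of \eqref{lumped} is realized by the reparable system as soon as a small $\sigma$ solves the linear equation $\langle\sigma,b\rangle=Jz-q^0[b]$.

To solve such equations, fix $h>0$ and integers $\nu_k$ with $[(\nu_k-1)h,(\nu_k+2)h]\subset\omega_k$. Call the intervals $\Omega_i=(ih,(i+1)h)$ \emph{cells}. For a type $k$ and a cell $\Omega$ define
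\[
\E_{k,\Omega}[b]\,\alpha=\int_\Omega\alpha(s)e^{-Qs}\Pi_kb(s)\,ds,\qquad \alpha\in L^\infty(\Omega).
\]
Let $U\subset\R^n$ be invariant under $Q$ and all $\Pi_k$. We say that $b$ \emph{spans $U$ on $\I_j$ at cost $\kappa$} if, for each $k$ and each cell $\Omega\subset\I_j$, there is a linear map $\mathcal R_{k,\Omega}:\Pi_kU\to L^\infty(\Omega)$ of norm at most $\kappa$ such that $\E_{k,\Omega}[b]\mathcal R_{k,\Omega}v=v$ for all $v\in\Pi_kU$.

\begin{lemma}\label{lem:solve}
Suppose that $b$ spans $U$ on $\I_j$ at cost $\kappa$. Let $w:\R\to U$ be Lipschitz, with $(t-L,t)\subset\I_j$ whenever $w(t)\neq0$. Then there is a modulation with $\langle\sigma,b\rangle=w$ and $\|\sigma\|\le C\kappa\|w\|_{W^{1,\infty}}$.
\end{lemma}

\noindent{\it Proof.} Take a smooth partition of unity $\theta_i(t)=\theta(t-ih)$ with $\supp\theta\subset(0,2h)$. If $\theta_i(t)\ne0$ and $s\in\Omega_{i-\nu_k}$, then $t-s\in\omega_k$. In particular $\Omega_{i-\nu_k}\subset\I_j$ whenever $\theta_iw\not\equiv0$. Summing over these $i$, set
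\[
\sigma_k(s,t)=\sum_i\theta_i(t)\,\big[\mathcal R_{k,\Omega_{i-\nu_k}}e^{-Qt}\Pi_kw(t)\big](s),
\]
where each bracket is extended by zero outside its cell. Then
\[
\int\sigma_k(s,t)e^{Q(t-s)}\Pi_kb(s)\,ds=\sum_i\theta_i(t)e^{Qt}e^{-Qt}\Pi_kw(t)=\Pi_kw(t).
\]
The norm bound holds because $w$ is supported in the fixed interval $[-a_0,a_0]$. \hfill$\Box$

\subsection{A Return Trajectory}

The constant inflow $b^*$ spans only $W_0$, the smallest subspace that contains $b^*$ and is invariant under $Q$ and all $\Pi_k$. This may be a line even when $W=\R^n$. We enlarge it step by step, using excursions that end exactly at the steady state. Let
\[
d(\zeta)=\det(\zeta-G),\qquad \Phi(\zeta)=D+\Gamma(\zeta-G)^{-1}H,\qquad \Delta=d\,(I-\hat K\Phi).
\]
Since $d\Phi$ is a polynomial, the entries of $\Delta$ are Laplace transforms of real Schwartz distributions supported in $[0,L]$. Hence
\[
\hat\chi=\det\Delta,\qquad
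\hat\Theta=-d\,\Phi\,(\adj\Delta)(\zeta-Q)=-\hat\chi\,\Phi(I-\hat K\Phi)^{-1}(\zeta-Q)
\]
define a scalar Schwartz distribution $\chi$ and a matrix one $\Theta$, both supported in $[0,nL]$. As $\zeta\to+\infty$ we have $\hat K\Phi\to0$, so $\hat\chi(\zeta)\ne0$ for large real $\zeta$.

\begin{lemma}\label{lem:flat}
For each $\phi\in C_c^\infty(\R;\R^n)$ there is a smooth solution $(z,b,c)$ of \eqref{lumped}, supported in $\supp\phi+[0,nL]$, with
\[
b=\Theta*\phi,\qquad Jz-\Sigma*b=\chi*\phi .
\]
\end{lemma}

\noindent{\it Proof.} Put $\hat v=-(\adj\Delta)(\zeta-Q)\hat\phi$, and then $\hat c=d\hat v$, $\hat z=\adj(\zeta-G)H\hat v$ and $\hat b=d\Phi\hat v$. These functions solve \eqref{lumped} and have the stated support. By \eqref{JG}, $(\zeta-Q)J\hat z=\hat b-\hat c$. Integration by parts gives
\begin{equation}
(\zeta-Q)\hat\Sigma=I-\hat K. \label{SK}
\end{equation}
Therefore $(\zeta-Q)(J\hat z-\hat\Sigma\hat b)=\hat K\hat b-\hat c=-\Delta\hat v=(\zeta-Q)\hat\chi\hat\phi$. \hfill$\Box$

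\medskip
Because $\chi$ is scalar, the required correction $\chi*\phi$ lies in any subspace that contains the values of $\phi$. The inflow $\Theta*\phi$, however, may leave that subspace. For $j\ge1$ let $W_j$ be the smallest subspace invariant under $Q$ and all $\Pi_k$ that contains $W_{j-1}$ and $\hat\Theta(\zeta)W_{j-1}$ for all real $\zeta$.

\begin{lemma}\label{lem:chain}
$W\subset W_{n-1}$.
\end{lemma}

\noindent{\it Proof.} The chain $0\ne W_0\subset W_1\subset\cdots$ is constant once two consecutive terms agree. So $U=W_{n-1}$ equals $W_n$ and is invariant under every $\hat\Theta(\zeta)$. For large real $\zeta$, it is therefore invariant under $\Psi=\Phi(I-\hat K\Phi)^{-1}$. It is also invariant under $\hat K$, and hence under $\Phi=\Psi(I+\hat K\Psi)^{-1}$. The expansion $\Phi(\zeta)=D+\sum_i\zeta^{-i-1}\Gamma G^iH$ shows that $U$ is stable. Since $b^*\in U$, Lemma \ref{lem:inv} applies. \hfill$\Box$

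\medskip
A modulation acts on all excursions at once. The next lemma lets us choose them so that each can be addressed without disturbing the others. It is a form of Amitsur's lemma \cite{Amitsur,BS}, and we include the short proof.

\begin{lemma}\label{lem:generic}
Let $\mathcal U$ be a real vector space. For each $i$ in a finite set, let $\mathscr L_i$ be a finite-dimensional space of linear maps from $\mathcal U$ to some vector space, and let $F_i$ be a finite-dimensional subspace of the latter. Then there is $\phi\in\mathcal U$ such that, for all $i$ and $\Lambda\in\mathscr L_i$, we have $\Lambda\phi=0$ if $\Lambda$ has finite rank, and $\Lambda\phi\notin F_i$ otherwise.
\end{lemma}

\noindent{\it Proof.} The common kernel $\mathcal U_0$ of the finite-rank maps in the $\mathscr L_i$ has finite codimension. Choose $\phi\in\mathcal U_0$ maximizing $\sum_i\dim\big((\mathscr L_i\phi+F_i)/F_i\big)$. Suppose that $\Lambda\in\mathscr L_i$ has infinite rank and $\Lambda\phi\in F_i$. Choose $\psi\in\mathcal U_0$ with $\Lambda\psi\notin\mathscr L_i\phi+F_i$, and let $\Lambda_1\phi,\dots,\Lambda_r\phi$ be a basis of $\mathscr L_i\phi$ modulo $F_i$. For small $\eta\ne0$, the vectors
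\[
\Lambda_1(\phi+\eta\psi),\ \dots,\ \Lambda_r(\phi+\eta\psi),\quad \eta^{-1}\Lambda(\phi+\eta\psi)\equiv\Lambda\psi
\]
are independent modulo $F_i$. So replacing $\phi$ by $\phi+\eta\psi$ increases the $i$th dimension. For small $\eta$ it decreases none of the others, which contradicts maximality. \hfill$\Box$

\begin{prop}\label{prop:loop}
For all small $\eps>0$ there is a modulation with $\|\sigma^\eps\|\le C\eps$ such that the solution $(z^\eps,b^\eps,c^\eps)$ starting from $P^*$ at time $-t_0$ equals $(z^*,b^*,c^*)$ outside $\I_0$, and $b^\eps$ spans $W$ on $\I_{n-1}$ at cost $C\eps^{1-n}$.
\end{prop}

\noindent{\it Proof.} \emph{Step 1: choice of the excursions.} Let $b_0\equiv b^*$. For $1\le j<n$ we will choose
\[
\phi_j\in\mathcal U_j:=C_c^\infty\big((-a_j-\tau,a_j+L);W_{j-1}\big),
\]
and let $(z_j,b_j,c_j)$ be the solution given by Lemma \ref{lem:flat}. For a type $k$ and a cell $\Omega\subset\I_0$, put
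\[
Y_j=\operatorname{span}\{e^{-Qs}\Pi_kb_j(s):s\in\Omega\},\qquad
\F_j=\{s\mapsto\ell e^{-Qs}\Pi_kb_j(s)\}\subset C(\overline\Omega),
\]
where $\ell$ runs over all row vectors. We claim that the $\phi_j$ can be chosen so that, for all $j$, $k$ and $\Omega$,
\begin{align}
&\text{the sum }\F_0+\dots+\F_j\text{ is direct}, \label{direct}\\
&\Pi_kW_j\subset Y_0+\dots+Y_j\quad\text{if }\Omega\subset\I_j. \label{full}
\end{align}
Both statements hold for $j=0$. Suppose they hold up to $j-1$. Apply Lemma \ref{lem:generic} on $\mathcal U_j$, with the pairs $(k,\Omega)$ as indices, the subspaces $\F_0+\dots+\F_{j-1}$, and the spaces of maps
\[
\Lambda_\ell\phi=\big(s\mapsto\ell e^{-Qs}\Pi_k(\Theta*\phi)(s)\big)\in C(\overline\Omega).
\]
Call the resulting function $\phi_j$. Each element $\Lambda_\ell\phi_j$ of $\F_j$ is zero or lies outside $\F_0+\dots+\F_{j-1}$. This proves \eqref{direct}.

To prove \eqref{full}, let $\Omega\subset\I_j$ and let $\ell$ annihilate $Y_0+\dots+Y_j$. By induction, $\ell$ annihilates $\Pi_kW_{j-1}$. Also $\Lambda_\ell\phi_j=0$, so $\Lambda_\ell$ has finite rank. For $v\in W_{j-1}$ and $\zeta\in\R$, some function in $\mathcal U_j$ equals $e^{\zeta t}v$ near $\overline\Omega-[0,nL]$. The range of $\Lambda_\ell$ therefore contains
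\[
g_\zeta(s)=e^{\zeta s}\,\ell e^{-Qs}\Pi_k\hat\Theta(\zeta)v .
\]
If one $g_\zeta$ were nonzero, then by analyticity $g_\zeta$ would be nonzero for all $\zeta$ outside a discrete set. But $g_\zeta$ is an exponential polynomial with exponents in $\zeta-\operatorname{spec}Q$. Widely spaced values of $\zeta$ would thus give infinitely many independent functions, contrary to finite rank. So all $g_\zeta$ vanish, and $\ell$ annihilates $\Pi_kW_j$. This proves the claim.

\emph{Step 2: spanning.} For $0<\eps\le1$ define
\[
(z^\eps,b^\eps,c^\eps)=(z^*,b^*,c^*)+\sum_{j=1}^{n-1}\eps^j(z_j,b_j,c_j).
\]
Fix $k$, $\Omega$, $i$ and $v\in Y_i$. By \eqref{direct}, there is a well-defined linear functional on $\F_0\oplus\dots\oplus\F_{n-1}$ that sends $\ell e^{-Qs}\Pi_kb_i$ to $\ell v$ and vanishes on the other summands. Represent it, in the inner product of $L^2(\Omega)$, by an element $\alpha$ of this finite-dimensional space. Then $\alpha$ is bounded and independent of $\eps$, and
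\[
\E_{k,\Omega}[b^\eps](\eps^{-i}\alpha)=v .
\]
Now decompose each vector of a basis of $\Pi_kW_j$ according to \eqref{full}. It follows that $b^\eps$ spans $W_j$ on $\I_j$ at cost $C\eps^{-j}$, for $0\le j<n$. By Lemma \ref{lem:chain}, it spans $W$ on $\I_{n-1}$ at cost $C\eps^{1-n}$.

\emph{Step 3: realization.} The triple $(z_j,b_j,c_j)$ and the function $w_j=\chi*\phi_j$ are supported in $(-a_j-\tau,a_j+\tau)$, and $w_j$ takes values in $W_{j-1}$. Since $a_{j-1}=a_j+2\tau$, Lemma \ref{lem:solve} applies on $\I_{j-1}$. It gives a modulation $\sigma^{(j)}$ with
\[
\langle\sigma^{(j)},b^\eps\rangle=\eps^jw_j,\qquad \|\sigma^{(j)}\|\le C\eps^{1-j}\eps^j=C\eps .
\]
Let $\sigma^\eps=\sum_j\sigma^{(j)}$. With initial datum $P^*$ we have $q^0[b^\eps]=\Sigma*b^\eps$, because $b^\eps=b^*$ before $-t_0$. Lemma \ref{lem:flat} and \eqref{affine} give
\[
Jz^\eps=\Sigma*b^\eps+\sum_j\eps^jw_j=q^{\sigma^\eps}[b^\eps].
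\]
By Lemma \ref{lem:equiv}, $(z^\eps,b^\eps,c^\eps)$ is the solution under $\sigma^\eps$. \hfill$\Box$

\section{Bilinear Controllability}

We first prove a local result. The system follows the return trajectory, and the initial error is removed midway, while the inflow spans $W$.

\begin{prop}\label{prop:local}
There is $\eta_0>0$ such that every distribution $P^0\in\M$ with $\|P^0-P^*\|\le\eta_0$ is steered to $P^*$ in time $2t_0$ by a rate of the form \eqref{rate} with
\[
\|u\|_\infty\le C\|P^0-P^*\|^{1/n}.
\]
\end{prop}

\noindent{\it Proof.} We may assume that $\eps=\|P^0-P^*\|^{1/n}$ is positive. Let $(\tilde z,\tilde b,\tilde c)$ be the solution on $[-t_0,0]$ under $\sigma^\eps$ with initial datum $P^0-P^*\in X_0$. By Lemma \ref{lem:inv} it takes values in $V\times W\times W$. By Proposition \ref{prop:wp}(b) it is bounded by $C\eps^n$ on $[-a_0,0]$.

By the definition of $V$, the system $\dot z=Gz+Hc$ on $V$, with inputs in $W$, satisfies Kalman's rank condition. So we can continue $(\tilde z,\tilde b,\tilde c)$ to $t>0$ as a solution of \eqref{lumped} that takes values in $V\times W\times W$, is bounded by $C\eps^n$, and vanishes for $t>L$. Its defect
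\[
w=J\tilde z-q^{\sigma^\eps}[\tilde b],
\]
computed with the initial datum $P^0-P^*$, is $W$-valued and vanishes outside $(0,2L)$. By \eqref{defect} and \eqref{kernel}, $\|w\|_{W^{1,\infty}}\le C\eps^n$.

Put $(z,b,c)=(z^\eps,b^\eps,c^\eps)+(\tilde z,\tilde b,\tilde c)$. For a cell $\Omega\subset\I_{n-1}$, let $\mathcal R$ be the right inverse on $\Pi_kW$ given by Proposition \ref{prop:loop}. Then
\[
\E_{k,\Omega}[b]\,\mathcal R=I+\E_{k,\Omega}[\tilde b]\,\mathcal R .
\]
The last operator maps $\Pi_kW$ into itself, since $\tilde b$ is $W$-valued, and its norm is at most $C\eps^n\eps^{1-n}=C\eps$. For small $\eps$, a Neumann series shows that $b$ also spans $W$ on $\I_{n-1}$ at cost $C\eps^{1-n}$. Lemma \ref{lem:solve} now gives a modulation $\sigma'$ with $\langle\sigma',b\rangle=w$ and $\|\sigma'\|\le C\eps$.

Formula \eqref{char} is linear in the pair formed by the initial datum and the inflow. With initial datum $P^0$ we therefore have
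\[
Jz=q^{\sigma^\eps}[b]+w=q^{\sigma^\eps+\sigma'}[b].
\]
By Lemma \ref{lem:equiv}, $(z,b,c)$ is the solution from $P^0$ under $\sigma^\eps+\sigma'$. For $t>a_0$ we have $z=z^*$ and $b=b^*$, and repairs begun after $a_0$ are not modulated. Hence $P(t_0)=P^*$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}, sufficiency.} The assertions about $\M$ are in Lemma \ref{lem:inv}. Assume \eqref{crit}, and use $\mu^*$ until time $t_f-2t_0\ge\tau$. The state is then in $\M$ and within $Ce^{-\gamma t_f}$ of $P^*$. Once $t_f$ exceeds a threshold independent of $P^0$, Proposition \ref{prop:local} applies on the remaining interval and gives the stated control. \hfill$\Box$

\subsection{Necessity}

Let $X_1\supset X_0$ be the space of elements of mass zero, and let $\bar X=X_1/X_0$. By Lemma \ref{lem:inv}, all evolution operators act on $\bar X$. Denote by $\bar T(t)$ the semigroup induced by $T(t)$. Then $\bar T(2L)$ is compact, and \eqref{crit} says that $\bar T(\tau)$ annihilates the class of $P^0-P^*$.

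\begin{lemma}\label{lem:small}
If $\xi\in\bar X$ and $e^{rt}\|\bar T(t)\xi\|$ is bounded on $t\ge0$ for every $r$, then $\bar T(\tau)\xi=0$.
\end{lemma}

\noindent{\it Proof.} Let $P$ represent $\xi$ and let $\lambda\in X^*$ vanish on $X_0$. Put $g(t)=\lambda T(t)P$ for $t\ge0$, and $g=0$ for $t<0$. Then $\hat g$ is entire and square integrable on the imaginary axis.

The solution from $P$ satisfies $c=K*b+c_0$, where $c_0$ comes from the initial datum and is supported in $[0,L]$. Transforming this equation and \eqref{lumped}, we get for large $\operatorname{Re}\zeta$
\[
\Delta\hat c=\hat K\Gamma\adj(\zeta-G)z(0)+d\,\hat c_0 .
\]
Multiplication by $\adj\Delta$ shows that $\hat\chi\hat c$ is the transform of a Schwartz distribution supported in $[0,nL]$. The same then holds for $d\hat\chi\hat z$ and $d\hat\chi\hat b$. By \eqref{char}, $g$ is the sum of a linear function of $y$, a convolution of $b$ with a kernel supported in $[0,L]$, and a function supported in $[0,L]$. Hence $d\hat\chi\hat g=\hat\psi$ with $\supp\psi\subset[0,\tau]$.

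An entire quotient of entire functions of exponential type is of exponential type \cite{Levin}. So $g$ has compact support by the Paley--Wiener theorem. By the theorem of supports \cite[Thm.\,4.3.3]{Hormander}, convex hulls of compact supports add under convolution. Since $d(\partial_t)\chi$ is nonzero and supported in $[0,\infty)$, we obtain $g(t)=0$ for $t>\tau$, and $g(\tau)=0$ by continuity. As $\lambda$ was arbitrary, $T(\tau)P\in X_0$. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}, necessity.} Let $\xi$ be the class of $P^0-P^*$, and suppose that $\bar T(\tau)\xi\ne0$. By Lemma \ref{lem:small}, $e^{rt}\|\bar T(t)\xi\|$ is unbounded for all large $r$. Choose such an $r$ for which the compact operator $\mathcal A=e^{2Lr}\bar T(2L)$ has no spectrum on the unit circle. Then there are an invariant splitting $\bar X=X_+\oplus X_-$, an equivalent norm and a number $\rho<1$ such that
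\[
\|\mathcal Av_+\|\ge\rho^{-1}\|v_+\|,\qquad \|\mathcal Av_-\|\le\rho\|v_-\|\qquad(v_\pm\in X_\pm).
\]
The orbit $\mathcal A^j\xi$ is unbounded, so $\xi_+\ne0$. Thus some $\mathcal A^{j_0}\xi$ lies in the open cone $\mathcal C=\{v:\|v_-\|<\|v_+\|\}$. Every operator close enough to $\mathcal A$ maps $\mathcal C$ into itself, and every product of $j_0$ operators close enough to $\mathcal A$ maps $\xi$ into $\mathcal C$.

Now apply an admissible rate $\mu^*+u$. The solution from $P^*$ stays in $P^*+X_0$. So the class of $P(t)-P^*$ is the image of $\xi$ under the induced evolution operator. By Proposition \ref{prop:wp}(b), the induced operator on each interval $[2Lj,2L(j+1)]$ is within $C\|u\|_\infty$ of $\bar T(2L)$. Hence there is $\eps>0$ such that $\|u\|_\infty\le\eps$ forces the class of $P(2Lj)-P^*$ to lie in $\mathcal C$ for all $j\ge j_0$. Since $0\notin\mathcal C$ and $\M$ is invariant, the solution never meets $\M$. In particular it never equals $P^*$. \hfill$\Box$

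\subsection{Controllability from Every Initial Distribution}

\noindent{\it Proof of Theorem \ref{global}.} The differences $P^0-P^*$ span $X_1$. By Theorem \ref{main}, all distributions are therefore steerable by small controls exactly when $\bar T(\tau)=0$. This holds if and only if the generator of $\bar T$ has no complex eigenvalue. Indeed, an eigenvector is never annihilated. If there is none, the compact operator $\bar T(2L)$ has spectral radius zero, and Lemma \ref{lem:small} applies to every $\xi$.

Let $Z=\{z:\one^Tz=0\}$. By \eqref{incl}, the matrices $G,H,\Gamma,D,J,Q,\Pi_k$ induce maps between $Z/V$ and $\R^n/W$. We mark induced maps by bars. The map $\bar J$ is onto, since it sends the class of $(0,v)-(\one^Tv)\pi$ to the class of $v$. Its kernel has dimension
\[
\bar m=(N-1-\dim V)-(n-\dim W)=m-1+\dim W-\dim V .
\]
Taking classes identifies $\bar X$ with the space of pairs $(\bar z,\bar p)\in Z/V\times L^1(0,L;\R^n/W)$ such that $\bar J\bar z=\int\bar p\,dx$. To see that every such pair occurs, lift it to $(z,p)$ and add to $p$ the constant $(Jz-\int p\,dx)/L\in W$. The orbits of $\bar T$ are the unique solutions of the induced versions of \eqref{char}, \eqref{lumped} and $c=c[b]$.

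An eigenvector with eigenvalue $\zeta$ thus has $\bar p(x)=e^{-\zeta x}\bar\Sigma(x)\bar b$. It corresponds to a nonzero complex solution of
\begin{equation}
\zeta\bar z=\bar G\bar z+\bar H\hat K\bar b,\qquad
\bar b=\bar\Gamma\bar z+\bar D\hat K\bar b,\qquad
\bar J\bar z=\hat\Sigma\bar b, \label{eig}
\end{equation}
where $\hat K(\zeta)$ and $\hat\Sigma(\zeta)$ act on the quotient. Choose a right inverse $\iota$ of $\bar J$. The third equation says that $\bar z=\bar y+\iota\hat\Sigma\bar b$ with $\bar y\in\ker\bar J$. By \eqref{JG} and \eqref{SK}, the image of the first equation under $\bar J$ follows from the other two. So \eqref{eig} is equivalent to the square system
\[
\zeta\bar y=(I-\iota\bar J)(\bar G\bar z+\bar H\hat K\bar b),\qquad
\bar b=\bar\Gamma\bar z+\bar D\hat K\bar b
\]
in $(\bar y,\bar b)$. Its determinant $F(\zeta)$ is entire of exponential type. As $\zeta\to+\infty$ we have $\hat K,\hat\Sigma\to0$, so $F(\zeta)/\zeta^{\bar m}\to1$. By Hadamard's theorem, a zero-free function of exponential type has the form $e^{a\zeta+a'}$. Hence there is no eigenvalue if and only if $\bar m=0$ and $F\equiv1$.

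The equality $\bar m=0$ is (i). In that case $\iota=\bar J^{-1}$ is induced by $v\mapsto(0,v)-(\one^Tv)\pi$. Since $\Gamma\pi\in W$, it follows that $\Gamma_1$ preserves $W$ and induces $\bar\Gamma\iota$. So $F$ is the determinant in (ii).

If $W=\R^n$, then (ii) is void and (i) is \eqref{kalman}. In this case the class $\bar z$ of $z-z^*$ modulo $V$ satisfies $\dot{\bar z}=\bar G\bar z$ under every admissible rate. If \eqref{kalman} fails, some distribution has $\bar z(0)\ne0$, and then $\bar z$ never vanishes. \hfill$\Box$

\medskip
\noindent{\it Proof of Corollary \ref{cor:models}.} The matrix $D-I$ is invertible and preserves $W$. Since $m=1$, we get $HW=\{(-\one^Tv,v):v\in W\}$, and \eqref{incl} gives $V=HW$. So $\M$ consists of all $P$ of mass one with $p$ taking values in $W$. In particular $(1,0)\in\M$.

It remains to show that $W=\R^n$ in cases (a) and (b). All entries of $J\pi$ are positive. In case (a), the vectors $\Pi_kJ\pi$ span $\R^n$. In case (b), $De_1=0$ and $De_i=e_{i-1}$ for $i\ge2$, so the vectors $D^iJ\pi$ span $\R^n$. \hfill$\Box$

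\subsection{Failure of the Linear Test}\label{sec:example}

Consider a device with three stages of wear, each with its own failure mode. The modes are not diagnosed, so they share one repair rate. A repair renews the device with probability $1/2$ and otherwise has to be repeated. Take $m=n=3$, $M=1$, $Q=A_1=\Gamma_1=0$, and
\[
A_0=\begin{pmatrix}-2&0&0\\1&-2&0\\0&1&-2\end{pmatrix},\quad
\Gamma_0=\operatorname{diag}(1,1,2),\quad B=\tfrac12e_1\one^T,\quad D=\tfrac12I .
\]
Assumptions (A1)--(A3) hold.

\begin{prop}
For this system and any repair law, every distribution is steerable to $P^*$ by small controls, but the linearization at $P^*$ has infinitely many uncontrollable eigenvalues.
\end{prop}

\noindent{\it Proof.} We have $\Gamma G^iH=\Gamma_0A_0^iB$, and $e_1$ is cyclic for $A_0$. So $W=\R^3$. The range of $H$ has dimension three, and its $y$-components lie in $\R e_1$. The matrices $GH$ and $G^2H$ add vectors with $y$-components $A_0e_1$ and $A_0^2e_1$. So \eqref{kalman} holds, and Theorem \ref{global} gives the first assertion.

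The linearization consists of \eqref{m1}, \eqref{m3} and
\[
\partial_tp+\partial_xp=-\mu^*p-uSb^*,\qquad c=\int_0^L(\mu^*p+uSb^*)\,dx,
\]
where $S$ and $f$ are now scalar. The function $\hat f-2$ is nonconstant, entire of exponential type, and tends to $-2$ as $\zeta\to+\infty$. By Hadamard's theorem it has infinitely many zeros. For each zero $\zeta\ne-2$, choose a nonzero complex row vector $\ell$ that satisfies the two equations
\[
\ell b^*=0,\qquad \ell\,\Gamma_0(\zeta-A_0)^{-1}e_1=0 .
\]
Define
\[
\psi(x)=\frac1{2S(x)}\int_x^Le^{-\zeta(r-x)}f(r)\,dr,\qquad
\lambda(P)=\ell\,\Gamma_0(\zeta-A_0)^{-1}y+\int_0^L\psi\,\ell p\,dx .
\]
Then $\psi$ is bounded, $\psi(0)=1$ and $\psi'-\mu^*\psi=\zeta\psi-\mu^*/2$. Since $\ell b^*=0$, the control drops out of the equations for $\ell p$ and $\ell c$. Therefore
\[
\frac d{dt}\int_0^L\psi\,\ell p\,dx=\ell b-\tfrac12\ell c+\zeta\int_0^L\psi\,\ell p\,dx
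=\ell\,\Gamma_0y+\zeta\int_0^L\psi\,\ell p\,dx .
\]
The second condition on $\ell$ removes the term $Bc$ from the derivative of the first part of $\lambda$. We obtain $\frac d{dt}\lambda(P)=\zeta\lambda(P)$ for every $u$. \hfill$\Box$

\section{Conclusion}

In every irreducible finite reparable system with one elapsed-repair-time variable, nonnegative repair rates join any two steady states exactly in finite time, for repair laws satisfying (R1)--(R2). No rank condition is needed, because a return trajectory gives access to every direction in which two steady states can differ. For other initial distributions, \eqref{crit} decides steerability by small controls, and Theorem \ref{global} identifies the systems in which it always holds.

The controls constructed here are open-loop and depend on the initial distribution. We have not determined the minimal control time, nor what large controls can achieve when $W\ne\R^n$ and \eqref{crit} fails. Systems in which several non-exponential repairs run simultaneously are not covered.

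\end{document}
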